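# Lemke Processability, Perturbation, and the NP-hardness of Linear Complementarity Problems with Copositive Q-Matrices

Claude

*Autonomous unpublished manuscript*

#### Abstract

Adler and Verma proved that a linear complementarity problem (LCP) with a semimonotone, Lemke processable matrix $M$ reduces to the problem with matrix $M+\epsilon I$, and hence belongs to $\mathcal{PPAD}$. They conjectured that membership in $\mathcal{PPAD}$ extends to all semimonotone $\mathbf{Q_0}$ matrices. We first prove their reduction without semimonotonicity, assuming only that, for one positive covering vector, every secondary ray implies infeasibility. We also characterize this assumption in terms of a uniform bound on the perturbed solutions. We then show that their conjecture is false unless $\mathcal{NP}=\mathrm{co}\mathcal{NP}$. Finding a solution is $\mathcal{NP}$-hard under the promise that $M$ is a copositive $\mathbf{Q}$ matrix. It is also $\mathcal{NP}$-hard under the promise that $M$ is a semimonotone $\mathbf{Q}$ matrix with exactly one strongly degenerate complementary cone. Finally, the class of semimonotone $\mathbf{Q_0}$ matrices is reducible by perturbation if and only if $\mathcal P=\mathcal{NP}$.

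## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem is

$$\mathbf{LCP}(q,M):\qquad \text{find } z\ge0 \text{ such that } w=Mz+q\ge 0 \text{ and } z^Tw=0 .$$

Its solution set is written $\mathbf{SOL}(q,M)$. We call $q$ *feasible* if $Mz+q\ge0$ for some $z\ge0$. The matrix belongs to $\mathbf{Q_0}$ if every feasible $q$ has a solution, and to $\mathbf Q$ if every $q$ has one.

Adler and Verma [1] connected the Lemke algorithm, the perturbation $M(\epsilon)=M+\epsilon I$, and the class $\mathcal{PPAD}$ of Papadimitriou [15]. Their main result ([1], Theorems 4.3 and 4.4) says that a Lemke processable subclass of the semimonotone class $\mathbf{E_0}$ is reducible by perturbation, and that this reduction places it in $\mathcal{PPAD}$. In [2] they reduced Lemke-verified problems, semimonotone or not, directly to bimatrix games. Conjecture 1 of [1] proposes that processability is unnecessary, and that the LCP belongs to $\mathcal{PPAD}$ on all of $\mathbf{E_0}\cap\mathbf{Q_0}$.

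The $\mathcal{NP}$-completeness results for $\mathbf{P_0}$ matrices [10] and copositive matrices ([1], Appendix C) leave this conjecture open. They concern deciding whether a solution exists, which for a $\mathbf{Q_0}$ matrix is a linear program. Jeter and Pye [9] and Murthy, Parthasarathy and Ravindran [13] found, respectively, a semimonotone and a copositive $\mathbf Q$ matrix with $\mathbf{SOL}(0,M)\ne\{0\}$. Such matrices admit secondary rays for solvable problems, but examples of fixed size do not exclude membership in $\mathcal{PPAD}$.

Sections 2 and 3 fix the complexity conventions and describe secondary rays geometrically. Section 4 strengthens the perturbation theorem of [1]. Semimonotonicity is dropped, processability is required for a single covering vector, and a converse is given in terms of boundedness (Theorem 4.3). Section 5 constructs two families of semimonotone $\mathbf Q$ matrices, one of them copositive, for which finding a solution is $\mathcal{NP}$-hard (Theorem 5.7). The conjecture therefore fails unless $\mathcal{NP}=\mathrm{co}\mathcal{NP}$ (Theorem 5.8). Section 6 summarizes the resulting classification.

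The matrix classes are defined in Appendix A, and Appendix B states the standard facts about degree that we use. We write $e$ for a vector of ones, $e_i$ for a unit vector, $\mathbf 1_\alpha$ for the indicator vector of an index set $\alpha$, and $\bar\alpha$ for the complement of $\alpha$. The norm $\|\cdot\|$ is the 1-norm.

## 2 The Class PPAD and Problems with a Promise

The complete problem for $\mathcal{PPAD}$ is END-OF-LINE. Its input is a directed graph with in-degrees and out-degrees at most one, specified by predecessor and successor circuits, together with a source. A solution is a sink or another source. A solution always exists and can be checked in polynomial time.

As in [1], a class $\mathbf Y\subseteq\mathbf{Q_0}$ defines a problem with a promise:

> $\mathbf Y$-$\mathbf{LCP}$: given rational $q$ and $M$, with the promise that $M\in\mathbf Y$, return a solution of $\mathbf{LCP}(q,M)$ or a certificate that there is none.

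A *reduction* consists of two polynomial-time algorithms. The first maps instances that satisfy the promise to instances that satisfy the promise of the target problem. The second converts any answer for the new instance into an answer for the original one. Nothing is required when the promise fails.

A problem *belongs to* $\mathcal{PPAD}$ if it reduces to END-OF-LINE. It is $\mathcal{NP}$-*hard* if the following problem reduces to it:

> FSAT: given a satisfiable 3-CNF formula, find a satisfying assignment.

Part (ii) of the next lemma is the argument of Megiddo and Papadimitriou [11]. We repeat it to show that the promise causes no difficulty.

**Lemma 2.1**

(i) *$\mathbf{Q_0}$-$\mathbf{LCP}$ reduces to FSAT.*

(ii) *If FSAT belongs to $\mathcal{PPAD}$, then $\mathcal{NP}=\mathrm{co}\mathcal{NP}$, and $\mathcal{PPAD}$ equals the class $\mathcal{TFNP}$ of all total $\mathcal{NP}$ search problems.*

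**Proof**

(i) Test feasibility by linear programming. An infeasible $q$ has a Farkas certificate. A feasible $q$ has a solution, and hence a rational solution of polynomial size. The Cook–Levin theorem then gives a satisfiable formula whose satisfying assignments encode solutions.

(ii) Run the reduction on an arbitrary formula $\varphi$, stopping both algorithms at their polynomial time bounds. If the first does not return a valid END-OF-LINE instance, substitute a fixed one. Then $\varphi$ is unsatisfiable if and only if some solution of this instance fails to be converted into a satisfying assignment. Unsatisfiability is therefore in $\mathcal{NP}$. The last claim holds because every $\mathcal{TFNP}$ problem reduces to FSAT. ∎

## 3 Secondary Rays of the Lemke Algorithm

Fix a covering vector $d>0$. A *$d$-ray* for $q$ is a tuple $(z,z_0,u,u_0)$ with $z_0>0$, $u_0\ge0$ and

$$z\in\mathbf{SOL}(q+z_0d,M),\qquad 0\ne u\in\mathbf{SOL}(u_0d,M),$$

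$$z^T(Mu+u_0d)=0,\qquad u^T(Mz+q+z_0d)=0. \tag{1}$$

When the Lemke algorithm does not return a solution, it returns such a tuple. We call $M$ **$d$-processable** if no feasible $q$ has a $d$-ray. Up to conventions about degeneracy, these matrices form the class $\mathbf{USR}(d)$ of [2].

The feasible vectors form the polyhedral cone $F=\{w-Mz: w,z\ge0\}$. For an index set $\alpha$, let $C_\alpha$ be the matrix whose $i$-th column is $-Me_i$ for $i\in\alpha$ and $e_i$ otherwise. Its *complementary cone* is $\operatorname{pos}C_\alpha=\{C_\alpha x:x\ge0\}\subseteq F$. Through $x=z+w$, the nonnegative solutions of $C_\alpha x=q$ correspond to the solutions of $\mathbf{LCP}(q,M)$ with $z_{\bar\alpha}=0$ and $w_\alpha=0$.

The set $\alpha$ and its cone are *strongly degenerate* if $C_\alpha x=0$ for some nonzero $x\ge0$. Equivalently, there is a vector $u$ with

$$0\neq u\in\mathbf{SOL}(0,M),\qquad u_{\bar\alpha}=0,\qquad (Mu)_\alpha=0. \tag{2}$$

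Let $\mathbf D$ be the class of matrices for which no strongly degenerate cone meets the interior of $F$. This boundary condition is due to Doverspike [5], and the condition $\mathbf{SOL}(d,M)=\{0\}$ is due to Garcia [6]. Their connection with the Lemke algorithm is classical. We prove the form that we need.

**Lemma 3.1** *For an index set $\alpha$, the following are equivalent.*

(i) *$\operatorname{pos}C_\alpha$ does not meet $\operatorname{int}F$.*

(ii) *$C_\alpha e\notin\operatorname{int}F$.*

(iii) *There is a vector $v$ with*

$$0\ne v\ge0,\qquad M^Tv\le0,\qquad v^TC_\alpha=0. \tag{3}$$

*Any $v$ satisfying (3) has $v_{\bar\alpha}=0$, and $v^Tq\ge0$ for all feasible $q$.*

**Proof**

Clearly (i) implies (ii). Under (ii), a supporting hyperplane of $F$ at $C_\alpha e$ gives $v\ne0$ that is nonnegative on $F$ and satisfies $v^TC_\alpha e=0$. Nonnegativity on $F$ means $v\ge0$ and $M^Tv\le0$. The entries of $v^TC_\alpha$ are then nonnegative and sum to zero, which gives (iii). Under (iii), the functional $v$ is positive on $\operatorname{int}F$ and zero on $\operatorname{pos}C_\alpha$, which gives (i). Finally, $v_i=(v^TC_\alpha)_i=0$ for $i\notin\alpha$. ∎

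**Lemma 3.2** *$M$ is $d$-processable if and only if $\mathbf{SOL}(d,M)=\{0\}$ and $M\in\mathbf D$.*

**Proof**

Let $M$ be $d$-processable. A nonzero $u\in\mathbf{SOL}(d,M)$ would give the $d$-ray $(u,1,u,1)$ for the feasible vector $q=0$. If $M\notin\mathbf D$, Lemma 3.1 gives $\alpha$ and $u$ satisfying (2) with $C_\alpha e\in\operatorname{int}F$. For small $z_0>0$, the vector $q=C_\alpha e-z_0d$ is then feasible and has the $d$-ray $(\mathbf 1_\alpha,z_0,u,0)$. So both conditions are necessary.

Conversely, assume both conditions and let $q$ have a $d$-ray. Then $u_0=0$, since otherwise $u/u_0\in\mathbf{SOL}(d,M)$. Let $\alpha$ be the support of $z+u$. By complementarity and (1), both $Mu$ and $Mz+q+z_0d$ vanish on $\alpha$. Thus $\alpha$ is strongly degenerate and $q+z_0d\in\operatorname{pos}C_\alpha$. A vector $v$ as in (3) gives $v^Tq=-z_0v^Td<0$, so $q$ is infeasible. ∎

The hypothesis of [1] requires that $M\in\mathbf{E_0}\cap\mathbf{Q_0}$ and that no solvable $q$ has a ray (1) for *any* $d\ge0$ that is positive on the support of $u$. It implies $d$-processability for every $d>0$. The matrices

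$$M_1=\begin{pmatrix}-1&2&0\\-2&1&0\\0&0&0\end{pmatrix},\qquad M_2=\begin{pmatrix}0&-1&0\\0&0&0\\0&0&1\end{pmatrix}$$

show that $d$-processability is strictly weaker, both outside and inside $\mathbf{E_0}$.

The matrix $M_1$ is not semimonotone. For $q\in\{0,e\}$ we have $w_1-w_2=z_1+z_2$, which forces $z_1=0$ and then $z_2=0$ in any solution. So $\mathbf{SOL}(e,M_1)=\{0\}$, every strongly degenerate set contains the index 3, and $v=e_3$ satisfies (3). Hence $M_1$ is $e$-processable.

The matrix $M_2$ is semimonotone, and all its strongly degenerate sets $\alpha$ contain the index 1. Condition (3) holds with $v=e_2$ if $2\in\alpha$, and with $v=e_1$ otherwise. So $M_2$ is $d$-processable for all $d>0$. However, the solvable vector $q=-e_3$ has the ray $(e_2+e_3,1,e_1,0)$ with $d=e_1$, so the hypothesis of [1] fails.

## 4 Reduction via Perturbation

We use the definition of [1], with its requirement of polynomial size for $\epsilon$ made explicit. A class $\mathbf Y$ is *reducible by perturbation* if, from rational $q$ and $M\in\mathbf Y$, one can compute in polynomial time a number $\bar\epsilon>0$ such that for all rational $\epsilon\in(0,\bar\epsilon]$:

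(i) $\mathbf{LCP}(q,M(\epsilon))$ has a solution;

(ii) any rational solution can be converted in polynomial time into a solution of $\mathbf{LCP}(q,M)$, or a certificate that none exists.

Doverspike [5] studied stability for problems with nonempty bounded solution sets. A reduction must also handle unbounded and empty solution sets. As in [1], we examine the support of a perturbed solution using the theorems of Gordan and Farkas. The additional observation is that the vector $v$ in (3) is supported inside that same set.

If $\alpha$ is not strongly degenerate, Gordan's theorem gives $h^\alpha$ with $C_\alpha^Th^\alpha\ge e$. If $q\notin\operatorname{pos}C_\alpha$, Farkas' lemma gives $g^\alpha$ with $C_\alpha^Tg^\alpha\ge0$ and $q^Tg^\alpha\le-1$. Fix such vectors. Let $\kappa=\kappa(M)\ge1$ bound the absolute values of the entries of all $h^\alpha$, and let $\lambda=\lambda(q,M)\ge1$ do the same for all $g^\alpha$.

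If $M$ and $q$ are integral with entries of absolute value at most $H\ge1$, we may take

$$\kappa=\lambda=n!\,H^n. \tag{4}$$

Indeed, a consistent system of inequalities in $n$ unknowns has a solution obtained by solving a nonsingular subsystem of order at most $n$ and setting the other unknowns to zero. Cramer's rule gives the bound.

**Lemma 4.1** *Let $M\in\mathbf D$, let $q$ be feasible, and let $0<\epsilon\le1/(2\kappa)$. Let $z\in\mathbf{SOL}(q,M(\epsilon))$ have support $\alpha$. Then $\|z\|\le2\kappa\|q\|$. If also $2\kappa\lambda\epsilon\|q\|<1$, then $q\in\operatorname{pos}C_\alpha$.*

**Proof**

Put $w=M(\epsilon)z+q$ and $x=z+w\geq 0$, so that $C_\alpha x=q+\epsilon z$.

Suppose that $\alpha$ is strongly degenerate, and take $v$ as in (3). This vector is nonzero, nonnegative and supported in $\alpha$, where $z$ is positive. Hence

$$0=v^TC_\alpha x=v^Tq+\epsilon v^Tz>0,$$

a contradiction. Therefore $h^\alpha$ is defined, and

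$$\|z\|\le e^Tx\le (h^\alpha)^T(q+\epsilon z)\le\kappa\|q\|+\tfrac12\|z\|.$$

This proves the bound. If $q\notin\operatorname{pos}C_\alpha$, then

$$0\le(g^\alpha)^TC_\alpha x\le-1+\lambda\epsilon\|z\|\le -1+2\kappa\lambda\epsilon\|q\|,$$

which proves the second claim. ∎

**Lemma 4.2** *If $M\notin\mathbf D$, then for all small $\epsilon>0$ there are a feasible $q_\epsilon$ and $z_\epsilon\in\mathbf{SOL}(q_\epsilon,M(\epsilon))$ such that, as $\epsilon\to0$, $q_\epsilon$ converges and $\|z_\epsilon\|\to\infty$.*

**Proof**

Take $\alpha$ and $u$ satisfying (2) with $p=C_\alpha e\in\operatorname{int}F$. Choose $\theta>0$ with $p-\theta u\in\operatorname{int}F$, and set

$$z_\epsilon=\mathbf 1_\alpha+(\theta/\epsilon)u,\qquad q_\epsilon=p-\theta u-\epsilon\mathbf 1_\alpha .$$

Then $q_\epsilon$ is feasible for small $\epsilon$. The vector $M(\epsilon)z_\epsilon+q_\epsilon=\mathbf 1_{\bar\alpha}+(\theta/\epsilon)Mu$ is nonnegative and vanishes on $\alpha$, which is the support of $z_\epsilon$. ∎

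These lemmas give the following strengthening of Theorem 4.3 of [1].

**Theorem 4.3** *Let $M$ be any real $n\times n$ matrix and let $d>0$.*

(a) *$M$ is $d$-processable if and only if $\mathbf{SOL}(d,M)=\{0\}$ and there are $c,\epsilon_0>0$ such that $\|z\|\le c\|q\|$ for all feasible $q$, all $\epsilon\in(0,\epsilon_0]$ and all $z\in\mathbf{SOL}(q,M(\epsilon))$.*

(b) *Suppose that $M$ is $d$-processable, that $M,q,d$ are integral with entries of absolute value at most $H$, and that*

$$0<\epsilon\le\frac1{3nH\,(n!\,H^n)^2}.$$

*Then $M(\epsilon)$ is $d$-regular, and so $\mathbf{LCP}(q,M(\epsilon))$ has a solution. If $\alpha$ is the support of any such solution, then the system $C_\alpha x=q$, $x\ge0$ is consistent if and only if $q$ is feasible.*

(c) *With a rational $d$ given in the input, the class of $d$-processable matrices is reducible by perturbation.*

**Proof**

Part (a) follows from Lemmas 3.2, 4.1 and 4.2.

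For (b), by (4) the number $\epsilon$ meets both requirements of Lemma 4.1 for each of the vectors $0$, $d$ and $q$. The vectors $0$ and $d$ are feasible. Applied to $0$, the lemma gives $\mathbf{SOL}(0,M(\epsilon))=\{0\}$.

Next let $z\in\mathbf{SOL}(d,M(\epsilon))$ have support $\beta$. By the lemma, $\mathbf{LCP}(d,M)$ has a solution with $w_\beta=0$. Its only solution has $w=d>0$, so $\beta=\emptyset$. Thus $M(\epsilon)$ is $d$-regular and belongs to $\mathbf Q$.

If $q$ is feasible, the lemma gives $q\in\operatorname{pos}C_\alpha$. The converse holds because $\operatorname{pos}C_\alpha\subseteq F$.

For (c), clear denominators, scaling $\epsilon$ together with $M$, and solve the linear system in (b). A solution yields a member of $\mathbf{SOL}(q,M)$. If there is none, then $q$ is infeasible and linear programming gives a Farkas certificate. ∎

The LCP with a $d$-regular matrix and given $d$ belongs to $\mathcal{PPAD}$ [2]. So the perturbation proof of membership in [1] extends to all $d$-processable matrices; the membership itself was obtained in [2] by other means.

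For $M\in\mathbf{E_0}$ the condition $\mathbf{SOL}(d,M)=\{0\}$ is automatic. On this class, processability for one positive covering vector, processability for all of them, membership in $\mathbf D$, and the bound in (a) are therefore equivalent.

## 5 NP-hard LCP Problems

For a $\mathbf Q$ matrix we have $F=\mathbb R^n$. Theorem 4.3 thus gives a reduction for every semimonotone $\mathbf Q$ matrix with no strongly degenerate cone. We now show that one such cone is enough for $\mathcal{NP}$-hardness, and then treat copositive matrices. Let $\mathbf{Y_1}$ be the class of matrices in $\mathbf{E_0}\cap\mathbf Q$ with exactly one strongly degenerate index set.

In both constructions, a particular vector $q^*$ has only solutions that encode satisfying assignments. The main task is to prove that, when the formula is satisfiable, *every* $q$ has a solution. We do this by making the satisfying assignments contribute to a degree with the same sign.

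A solution $z$ with support $\alpha$ is called *simple* if $z+w>0$ and $\det M_{\alpha\alpha}\ne0$. Its *index* is the sign of this determinant, taken to be $+1$ when $\alpha=\emptyset$. The labels (B1)–(B5) refer to Appendix B.

Let $\varphi$ be a formula with $m\ge3$ clauses of three literals each. Form the usual graph on the $3m$ occurrences of literals: two occurrences are adjacent if they lie in the same clause or are negations of each other. A *transversal* is an independent set of size $m$, which we identify with its indicator vector $\chi$. Each transversal yields a satisfying assignment. The number $\mu$ of transversals is positive exactly when $\varphi$ is satisfiable.

Let $A$ be the identity plus twice the adjacency matrix, and put

$$\gamma(y)=6e^Ty-(6m-1).$$

Encodings of independent sets by LCPs of this kind appear in [14] and [3]. We need the following gap property.

**Lemma 5.1**

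(i) *Every transversal $\chi$ solves $\mathbf{LCP}(-e,A)$ and has $\gamma(\chi)=1$. The principal submatrix of $A$ on its support is $I$, and $A\chi-e$ is positive off its support.*

(ii) *Every other solution $y$ has $\gamma(y)\le-1$.*

**Proof**

Part (i) holds because a vertex outside a transversal has a neighbor in it, namely the chosen vertex of its own clause.

For (ii), if $y_i>0$ then $y_i+2\sum_{j\sim i}y_j=1$. The sum of $y$ over the clause of $i$ is therefore at most $(1+y_i)/2\le1$. If the support contains adjacent vertices $i,j$ with $y_i\le y_j$, then $y_i\le1/3$. The clause of $i$ then has sum at most $2/3$, and $e^Ty\le m-1/3$. Otherwise $y$ is the indicator of an independent set of size at most $m-1$. ∎

We also use that $\mathbf{SOL}(-\theta e,A)$ equals $\theta\,\mathbf{SOL}(-e,A)$ for $\theta>0$, and equals $\{0\}$ for $\theta\le0$.

**A single strongly degenerate cone.** Take variables $z=(\tau,t,y,r_1,r_2)$, where $y\in\mathbb R^{3m}$ and the others are scalars. Define the linear forms

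$$\ell=(6m-2)t+6e^Ty-(6m-1)\tau,\qquad f=2m\ell-e^Ty,$$

and define $M$ and $q^*$ by

$$Mz=\begin{pmatrix}r_1+r_2\\ \ell\\ Ay+(t-\tau)e\\ r_1+\tau-f\\ r_2+\tau+f\end{pmatrix},\qquad q^*=\begin{pmatrix}-1\\0\\0\\0\\0\end{pmatrix}. \tag{5}$$

Write $x=(t,y,r_1,r_2)$, and write the rows of $Mz$ after the first as $\tau a+Bx$. As in the games of Gilboa and Zemel [7], the problem $\mathbf{LCP}(a,B)$ will have one evident solution, while all its other solutions encode witnesses.

**Lemma 5.2** *The matrix $B$ is strictly semimonotone. The solutions of $\mathbf{LCP}(a,B)$ are exactly the following, where $\chi$ ranges over the transversals.*

| | $t$ | $y$ | $f$ | $r_1$ | $r_2$ |
|---|---|---|---|---|---|
| $x^0$ | $\frac{6m-1}{6m-2}$ | $0$ | $0$ | $0$ | $0$ |
| $x^+(\chi)$ | $0$ | $\chi$ | $m$ | $m-1$ | $0$ |
| $x^-(\chi)$ | $1/2$ | $\chi/2$ | $-m/2$ | $0$ | $m/2-1$ |

*Each $x^+(\chi)$ is simple and has index $+1$.*

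**Proof**

The matrix $B$ is block lower triangular. Its block on $(t,y)$ is nonnegative with positive diagonal, and its block on $(r_1,r_2)$ is $I$. Let $0\ne x\ge0$. If $(t,y)\ne0$, then $Bx$ is positive at every positive coordinate of $(t,y)$. Otherwise $Bx=x$. Hence $B\in\mathbf E$.

Now set $\tau=1$ and consider a solution. If $t\ge1$, then $y=0$ and $\ell=0$, which gives the first line of the table. If $t<1$, then $y=(1-t)\hat y$ with $\hat y\in\mathbf{SOL}(-e,A)$, and

$$\ell=(1-t)\gamma(\hat y)-t.$$

By Lemma 5.1, $\ell\ge0$ forces $\hat y$ to be a transversal. Then $\ell=1-2t$, and $t\ell=0$ gives $t=0$ or $t=1/2$. The last two rows determine $r_1=\max(0,f-1)$ and $r_2=\max(0,-f-1)$. The same formulas show that all the listed points are solutions.

At $x^+(\chi)$, the slack of $t$ is $1$, the slack of $r_2$ is $m+1$, and the slacks of the zero coordinates of $y$ are positive. The principal submatrix on the support is triangular with unit diagonal. ∎

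**Proposition 5.3** *If $\varphi$ is satisfiable, the matrix $M$ in (5) belongs to $\mathbf{Y_1}$. In every solution of $\mathbf{LCP}(q^*,M)$, the support of $y$ is a transversal.*

**Proof**

Let $0\ne z\ge0$. If $\tau>0$, the first row of $Mz$ is nonnegative. If $\tau=0$, we use $B\in\mathbf E$. Thus $M\in\mathbf{E_0}$.

In a solution for $q=0$ or $q=q^*$, the value $\tau=0$ forces $x=0$, while $\tau>0$ gives $x/\tau\in\mathbf{SOL}(a,B)$. For $q^*$ we need $r_1+r_2\ge1$, so $x/\tau=x^\pm(\chi)$ for some $\chi$. This proves the last claim.

For $q=0$ and $\tau>0$ we need $r_1+r_2=0$. So $\mathbf{SOL}(0,M)$ is the ray generated by $u=(1,x^0)$. Since $u+Mu>0$, the support of $u$ is the only index set satisfying (2).

It remains to prove $M\in\mathbf Q$. Suppose that $q=(-\rho,b)$ has no solution, and let $b_1,b_2$ be the entries of $b$ in the rows of $r_1,r_2$. For $\tau\ge0$ put

$$\Sigma_\tau=\mathbf{SOL}(b+\tau a,B).$$

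These sets are nonempty, and they are uniformly bounded for bounded $\tau$, because $B\in\mathbf E\subseteq\mathbf Q\cap\mathbf{R_0}$. At a point of $\Sigma_\tau$, the last two slacks sum to

$$r_1+r_2+2\tau+b_1+b_2\ \ge 0. \tag{6}$$

Every $x\in\Sigma_0$ has $r_1+r_2<\rho$, since otherwise $(0,x)$ would solve $\mathbf{LCP}(q,M)$. Together with (6), this gives

$$\rho>0,\qquad \rho>-b_1-b_2. \tag{7}$$

We claim that no point of any $\Sigma_\tau$ has $r_1=\rho$. If such a point $x$ had $r_2=0$, then $(\tau,x)$ would solve $\mathbf{LCP}(q,M)$. If it had $r_2>0$, both of the last two slacks would vanish. Then (6) and (7) would give $r_1+r_2=-2\tau-b_1-b_2<\rho$, again a contradiction.

By (B2), the degree of $\mathbf{LCP}(b+\tau a,B)$ on the open set $U=\{x:r_1>\rho\}$ is thus independent of $\tau\geq0$. It is zero, because $\Sigma_0$ does not meet $U$.

Now let $\tau$ be large, and note that $\Sigma_\tau/\tau=\mathbf{SOL}(a+b/\tau,B)$. By (B5), every point of this set is close to one of the points in Lemma 5.2. Near $x^0$ and $x^-(\chi)$ the slack of $r_1$ is positive, so $r_1=0$. By (B4), there is exactly one solution near each $x^+(\chi)$. It is simple, has index $+1$, and has $r_1$ close to $m-1$.

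Multiplying by $\tau$, we find that $\Sigma_\tau\cap U$ consists of $\mu$ simple solutions of index $+1$. By (B3) the degree is $\mu>0$, a contradiction. ∎

**Copositive matrices.** We start from an auxiliary matrix of order $k=3m+1$, acting on vectors $\xi=(t,y)$:

$$N=\begin{pmatrix}4(6m-1)&-6e^T\\-4e&A\end{pmatrix}.$$

Its entries have absolute value at most $\nu=24m$. Also $Ne\ge0$, since $4(6m-1)\geq 18m$ and $Ae\ge5e$.

**Lemma 5.4** *The matrix $N$ belongs to $\mathbf{R_0}$. The nonzero solutions of $\mathbf{LCP}(e,N)$ are exactly the vectors $\xi(\chi)=\big((6m+1)/4,\;6m\chi\big)$, where $\chi$ is a transversal. Each is simple, and $\det N_{\beta\beta}=-4$ on its support $\beta$.*

**Proof**

In $\mathbf{LCP}(0,N)$, the value $t=0$ forces $y=0$. If $t>0$, then $y=4t\hat y$ with $\hat y\in\mathbf{SOL}(-e,A)$. The first slack is then $-4t\gamma(\hat y)\ne0$, which violates complementarity.

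In $\mathbf{LCP}(e,N)$, put $\theta=4t-1$. If $\theta\le0$, then $y=0$ and the first slack is positive, so $t=0$. If $\theta>0$, then $y=\theta\hat y$ with $\hat y\in\mathbf{SOL}(-e,A)$, and the first slack is $6m-\theta\gamma(\hat y)$. This vanishes exactly when $\hat y$ is a transversal and $\theta=6m$.

The slacks off the support are positive by Lemma 5.1. Taking the Schur complement of the identity block gives $\det N_{\beta\beta}=4(6m-1)-24m=-4$. ∎

Let $J=ee^T$ have order $k$, and set

$$T=2J-(2k-1)I,\qquad \Lambda=4\nu k^3,\qquad W=2k\Lambda J+I.$$

The matrix $T$ is symmetric, satisfies $Te=e$, and has columns of norm at most $4k$. Its inverse $T^{-1}=(2J-I)/(2k-1)$ has positive entries. The matrix $W$ is symmetric, positive definite and entrywise positive. Define

$$M=\begin{pmatrix}0&W&W\\ \Lambda T&I&I\\ NT&I&I\end{pmatrix},\qquad q^*=\begin{pmatrix}-\Lambda We\\0\\Ne\end{pmatrix}. \tag{8}$$

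We write the variables as $z=(x,s',s'')$, with each part in $\mathbb R^k$, and put $s=s'+s''$.

**Lemma 5.5** *For the data (8), the solutions of $\mathbf{LCP}(q^*,M)$ correspond bijectively to the transversals through $Tx+e=\Lambda\xi(\chi)$. They are all simple and have the same index.*

**Proof**

Put $\xi=Tx+e$. The three blocks of slacks are

$$w=W(s-\Lambda e),\qquad w'=\Lambda Tx+s,\qquad w''=N\xi+s.$$

In a solution, $s_l>0$ implies that $w'_l$ or $w''_l$ vanishes. Hence, for every $l$,

$$s_l=\max\{0,\,-\Lambda(Tx)_l,\,-(N\xi)_l\}. \tag{9}$$

We first show that $x>0$. Suppose that $x_j=0$, and put $\sigma=e^Tx$. For every $l$ we have

$$|(N\xi)_l|\le\nu\|\xi\|\le\nu k(4\sigma+1).$$

If $\sigma>0$, a largest coordinate of $x$ satisfies $x_i\ge\sigma/(k-1)$. Therefore

$$-(Tx)_i=(2k-1)x_i-2\sigma\ge\sigma/k,\qquad (Tx)_j=2\sigma>0.$$

Also $w_i=0$, so $s_j-s_i=w_j-w_i\ge0$. From (9) we obtain

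$$\Lambda\sigma/k\le s_i\le s_j\le\nu k(4\sigma+1).$$

Since $4\nu k\le\Lambda/(2k)$, it follows that $\Lambda\sigma\le2\nu k^2$. This inequality also holds when $\sigma=0$. In particular $\sigma\le1/4$, and (9) gives

$$s_l\le\max\{(2k-1)\Lambda\sigma,\;2\nu k\}<\Lambda\qquad\text{for all }l.$$

Then $w<0$, a contradiction.

Thus $x>0$, so $w=0$ and $s=\Lambda e$. Consequently $w'=\Lambda\xi$ and $w''=N\xi+\Lambda e$, and in each coordinate one of these vanishes. So $\xi\in\mathbf{SOL}(\Lambda e,N)$. It is nonzero because $e^T\xi=e^Tx+k>0$. By Lemma 5.4, $\xi=\Lambda\xi(\chi)$ for some transversal $\chi$. Let $\beta$ be its support. As $w'$ is positive on $\beta$ and $w''$ is positive on $\bar\beta$, we must have

$$x=T^{-1}\xi-e,\qquad s'=\Lambda\mathbf 1_{\bar\beta},\qquad s''=\Lambda\mathbf 1_\beta. \tag{10}$$

Conversely, for each transversal, (10) gives $x_i\ge e^T\xi/(2k-1)-1>0$, since $e^T\xi\ge\Lambda>2k-1$. It therefore defines a solution, in which every zero variable has a positive slack.

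After a simultaneous permutation of rows and columns, the principal submatrix on the support of this solution is

$$\begin{pmatrix}0&W\\ N^\beta T&I\end{pmatrix},$$

where row $i$ of $N^\beta$ is row $i$ of $N$ for $i\in\beta$, and is $\Lambda e_i^T$ otherwise. Its determinant is

$$\det(-WN^\beta T)=-4\,\Lambda^{|\bar\beta|}\det(-WT).$$

This is nonzero, and its sign does not depend on $\chi$. ∎

**Proposition 5.6** *The matrix $M$ in (8) is copositive. If $\varphi$ is satisfiable, then $M\in\mathbf Q$.*

**Proof**

The entries of $\Lambda T$ and $NT$ have absolute value at most $2k\Lambda$. So $W+\Lambda T$ and $W+NT$ are nonnegative, and for $z\ge0$,

$$z^TMz=s'^T(W+\Lambda T)x+s''^T(W+NT)x+s^Ts\ \ge\ s^Ts. \tag{11}$$

This proves copositivity.

For $q=(q^1,q^2,q^3)$ put $c(q)=-W^{-1}q^1$, and define

$$\Omega_+=\{q:c(q)>0\},\qquad\Omega_-=\{q:c(q)\text{ has a negative entry}\}.$$

We claim that the solutions are uniformly bounded as $q$ ranges over a compact subset of $\Omega_+\cup\Omega_-$. Otherwise there is a sequence of vectors $q\to\bar q\in\Omega_+\cup\Omega_-$ with solutions satisfying $\|z\|\to\infty$. By (B5), we may assume that $z/\|z\|$ tends to a nonzero $(\bar x,\bar s',\bar s'')\in\mathbf{SOL}(0,M)$.

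By (11), $\bar s'=\bar s''=0$. The vector $\bar\xi=T\bar x$ is therefore nonzero and satisfies $\bar\xi\ge0$ and $N\bar\xi\ge0$. It follows that $\bar x=T^{-1}\bar\xi>0$. Since $N\in\mathbf{R_0}$, there is an index $i$ with both $\bar\xi_i>0$ and $(N\bar\xi)_i>0$.

Far along the sequence we thus have $x>0$, which forces $s=c(q)$. The slacks of $s'_i$ and $s''_i$ are also positive there, which forces $s_i=0$. In the limit, $c(\bar q)\ge0$ and $c(\bar q)_i=0$. This contradicts $\bar q\in\Omega_+\cup\Omega_-$ and proves the claim.

By (B2), the degree on the whole space is constant along every segment in $\Omega_+\cup\Omega_-$. We evaluate it on each set.

Since $c(e)<0$, the segment from any $q\in\Omega_-$ to $e$ stays in $\Omega_-$. Copositivity gives $\mathbf{SOL}(e,M)=\{0\}$, and this solution is simple. So the degree is $1$ throughout $\Omega_-$.

The set $\Omega_+$ is convex and contains $q^*$. By Lemma 5.5 and (B3), the degree throughout $\Omega_+$ is $\pm\mu\ne0$.

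By (B1), every $q$ in the dense set $\Omega_+\cup\Omega_-$ has a solution. The set of solvable $q$ is a finite union of polyhedral cones and is therefore closed. Hence $M\in\mathbf Q$. ∎

The data (5) and (8) are computable in polynomial time, and their entries are integers bounded by a polynomial in $m$. Proposition 5.3, Lemma 5.5 and Proposition 5.6 therefore give

**Theorem 5.7** *The promise problems $\mathbf{Y_1}$-$\mathbf{LCP}$ and $(\mathbf{C_0}\cap\mathbf Q)$-$\mathbf{LCP}$ are $\mathcal{NP}$-hard, even for integer data bounded by a polynomial in the order of the matrix.*

We can now determine when the two conclusions of [1] extend to $\mathbf{E_0}\cap\mathbf{Q_0}$.

**Theorem 5.8** *Let $\mathbf Y$ be $\mathbf{E_0}\cap\mathbf{Q_0}$, or any subclass of it that contains $\mathbf{Y_1}$ or $\mathbf{C_0}\cap\mathbf Q$.*

(a) *$\mathbf Y$-$\mathbf{LCP}$ belongs to $\mathcal{PPAD}$ if and only if FSAT does. In particular, Conjecture 1 of [1] implies both $\mathcal{NP}=\mathrm{co}\mathcal{NP}$ and $\mathcal{PPAD}=\mathcal{TFNP}$.*

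(b) *$\mathbf Y$ is reducible by perturbation if and only if $\mathcal P=\mathcal{NP}$.*

**Proof**

By Lemma 2.1(i) and Theorem 5.7, $\mathbf Y$-$\mathbf{LCP}$ and FSAT reduce to each other. Part (a) follows, using Lemma 2.1(ii).

If $\mathcal P=\mathcal{NP}$, then $\mathbf Y$-$\mathbf{LCP}$ can be solved in polynomial time without using the perturbed solution. The perturbed problem is solvable because $M(\epsilon)\in\mathbf E$. So $\mathbf Y$ is reducible by perturbation.

For the converse, we exhibit explicit solutions of both perturbed problems. For (5) and $0<\epsilon\le1/(4m)$, take

$$\tau=\frac1\epsilon,\qquad t=\frac{(6m-1)\tau}{6m-2+\epsilon},\qquad y=0,\qquad r_1=r_2=0.$$

The first two slacks vanish. The others are nonnegative because $\tau<t<2\tau$ and $|f|=2m\epsilon t\le\tau$.

For (8) and any $\epsilon>0$, take $s'=s''=0$ and $x=\Lambda We/\epsilon$. Then $x=\theta e$ for some $\theta>0$. The three blocks of slacks are $0$, $\Lambda\theta e$ and $(\theta+1)Ne$, all nonnegative.

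Suppose now that $\mathbf Y$ is reducible by perturbation. Given any formula $\varphi$, build the appropriate instance, compute $\bar\epsilon$, and put $\epsilon=\min\{\bar\epsilon,1/(4m)\}$. Apply the conversion algorithm to the explicit solution above, stopping each algorithm at its time bound. If $\varphi$ is satisfiable, this yields a satisfying assignment. Accepting exactly when a satisfying assignment is obtained decides 3-SAT in polynomial time. ∎

## 6 Discussion

The table collects the conclusions. All the problems are promise problems in the sense of Section 2.

| Class | Reducible by perturbation | Complexity of the LCP |
|---|---|---|
| $d$-processable, with $d>0$ given | yes | in $\mathcal{PPAD}$ (known from [2]) |
| $\mathbf{E_0}\cap\mathbf Q$, no strongly degenerate cone | yes | in $\mathcal{PPAD}$ (known from [1]) |
| $\mathbf{E_0}\cap\mathbf Q$, one strongly degenerate cone | if and only if $\mathcal P=\mathcal{NP}$ | equivalent to FSAT |
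| $\mathbf{C_0}\cap\mathbf Q$, $\mathbf{C_0}\cap\mathbf{Q_0}$, $\mathbf{E_0}\cap\mathbf{Q_0}$ | if and only if $\mathcal P=\mathcal{NP}$ | equivalent to FSAT |

Some complexity assumption is unavoidable in refuting the conjecture, since it is true if $\mathcal P=\mathcal{NP}$. Note also that the converse in Theorem 4.3(a) concerns the uniform bound on perturbed solutions. It does not assert that every class with some polynomial-time conversion algorithm is processable.

The two main subclasses of $\mathbf{E_0}$ considered in [1] behave differently under the $\mathbf{Q_0}$ promise. The LCP is $\mathcal{NP}$-complete on both $\mathbf{P_0}$ and $\mathbf{C_0}$. On $\mathbf{P_0}\cap\mathbf{Q_0}$ it belongs to $\mathcal{PPAD}$ [1, 2], whereas on $\mathbf{C_0}\cap\mathbf{Q_0}$ it remains $\mathcal{NP}$-hard.

A recent preprint of Miri and Effati [12] proves Stone's conjecture that a $\mathbf{Q_0}$ matrix whose principal pivot transforms are all semimonotone belongs to $\mathbf{P_0}$. By that result, Conjecture 1 of [1] holds if semimonotonicity is imposed on every principal pivot transform. Theorem 5.8 shows that imposing it on $M$ alone is not enough, unless $\mathcal{NP}=\mathrm{co}\mathcal{NP}$. The second conjecture of [1], which concerns $\mathbf P$ matrices, is not addressed here.

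# Appendices

## A Matrix Classes

The classes $\mathbf Q$ and $\mathbf{Q_0}$ are defined in Section 1, $\mathbf D$ in Section 3, and $\mathbf{Y_1}$ in Section 5. In addition, a square matrix $M$ is:

- in $\mathbf{P_0}$ (respectively $\mathbf P$) if its principal minors are nonnegative (respectively positive);
- *copositive*, or in $\mathbf{C_0}$, if $z^TMz\ge0$ whenever $z\ge0$;
- *semimonotone*, or in $\mathbf{E_0}$, if each nonzero $z\ge0$ has a coordinate with $z_i>0$ and $(Mz)_i\ge0$;
- *strictly semimonotone*, or in $\mathbf E$, if the same holds with $(Mz)_i>0$;
- in $\mathbf{R_0}$ if $\mathbf{SOL}(0,M)=\{0\}$;
- *$d$-regular*, for $d>0$, if $\mathbf{SOL}(0,M)=\mathbf{SOL}(d,M)=\{0\}$.

The definitions give $\mathbf{C_0}\subseteq\mathbf{E_0}$. They also show that $M\in\mathbf{E_0}$ implies $\mathbf{SOL}(d,M)=\{0\}$ for $d>0$ and $M(\epsilon)\in\mathbf E$ for $\epsilon>0$, and that matrices in $\mathbf E$ are $d$-regular for every $d>0$. Every $d$-regular matrix belongs to $\mathbf Q$ ([4], Section 3.9).

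## B The Degree of an LCP

The solutions of $\mathbf{LCP}(q,M)$ are the zeros of the continuous map $\Phi_q(z)=\min(z,Mz+q)$ on $\mathbb R^n$. Let $U$ be open, and suppose that $\mathbf{SOL}(q,M)$ is bounded and does not meet the boundary of $U$. The *degree on $U$* is the Brouwer degree of $\Phi_q$ at $0$ on the intersection of $U$ with an open ball containing all solutions. The following are standard properties of this degree; see [4], Chapter 6, and [8].

**(B1)** If the degree on $U$ is nonzero, then $U$ contains a solution.

**(B2)** The degree on $U$ is constant as $q$ moves along a segment, provided that the solutions remain uniformly bounded and avoid the boundary of $U$.

**(B3)** If all solutions in $U$ are simple, the degree on $U$ is the sum of their indices.

In (B3), the index is the sign of the Jacobian determinant. Indeed, near a simple solution with support $\alpha$, the map $\Phi_q$ is affine. Its Jacobian has the rows of $M$ on $\alpha$ and the rows of $I$ elsewhere, so its determinant is $\det M_{\alpha\alpha}$. The same affine formula holds for nearby $q$, which also gives:

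**(B4)** A simple solution has a neighborhood that contains exactly one solution for every sufficiently close vector $q'$. This solution is simple, has the same support, and depends continuously on $q'$.

The last fact follows by passing to the limit in the defining conditions of the LCP.

**(B5)** Suppose that $z^j\in\mathbf{SOL}(q^j,M)$, the vectors $q^j$ are bounded, and $\|z^j\|\to\infty$. Then every limit point of $z^j/\|z^j\|$ is a nonzero member of $\mathbf{SOL}(0,M)$. Consequently, if $M\in\mathbf{R_0}$, the solutions are uniformly bounded for bounded $q$, and any neighborhood of $\mathbf{SOL}(q,M)$ contains $\mathbf{SOL}(q',M)$ for all $q'$ sufficiently close to $q$.
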